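\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{defi}{\textbf{Definition}}
\newtheorem{thom}{\textbf{Theorem}}
\newtheorem{lema}{\textbf{Lemma}}
\newtheorem{rek}{\textbf{Remark}}

\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\init}{\textup{init}}
\newcommand{\Post}{\textup{Post}}
\newcommand{\APD}{\textup{APD}}
\newcommand{\fin}{\textsf{end}}

\begin{document}

\title{On the Detection of Markov Decision Processes Through Imperfect Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller drives one of $N$ known Markov decision processes (MDPs), and a detector must tell which one from a single trajectory. Duan, Savas, Yan, Xu and Topcu characterized when the error can be made to vanish for two MDPs and a detector that sees every state and action. We remove this observability assumption. The detector receives only the readings of a finite, possibly noisy sensor. The controller does not receive these readings and may itself see the state only partially. Call a sensor transitive if the ability to produce a common reading is a transitive relation on its inputs. For every transitive sensor and every $N$, we give a necessary and sufficient condition for the existence of a policy with vanishing error, show that finite memory and exponential decay are then attainable, and give a synthesis algorithm. For every other sensor the problem is undecidable, even with two MDPs and a controller that sees the state. We also prove that the problem is 2EXPTIME-complete for every transitive sensor that tells some two inputs apart with certainty, and PSPACE-complete under full observation. The latter result answers a question of Duan et al.
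\end{abstract}

\section{Introduction}

\paragraph*{Problem description and motivation}
A multi-model MDP (MMDP) is a finite list of candidate MDPs over common states and actions, one of which generates the data. A policy achieves \emph{asymptotically perfect detection} (APD) if the true candidate can be identified from one trajectory with an error probability that tends to zero. The authors of~\cite{Duan} prove that, for two candidates, a policy achieves APD exactly when it almost surely either reveals the model or uses infinitely often a state-action pair at which the candidates differ. They deduce a polynomial-time test for the existence of such a policy.

Their detector reads the whole history. In surveillance and remote diagnosis, however, the verdict is often formed away from the plant, from a coarse or noisy measurement. The controller must then both excite the system and make the outcome visible to the detector, without knowing which candidate it controls. Section~\ref{sec:relay} shows that the state-action pairs used infinitely often no longer determine whether it succeeds. This paper finds a condition that replaces the one in~\cite{Duan} and determines exactly the sensors for which an algorithm can exist.

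\paragraph*{Literature review}
Three lines of research are relevant.

{\bf Multi-model MDPs}: MMDPs are studied in verification as multiple-environment MDPs~\cite{RS}. Almost-sure reachability and Rabin objectives are PSPACE-complete~\cite{VJJ,SVJ}, as are limit-sure parity objectives~\cite{CDRS}, and values can be approximated in exponential space~\cite{BR}. These objectives are properties of a trajectory, whereas APD compares the laws of the observations under different models. For APD with more than two fully observed models, \cite{Duan} proposes an exponential-time recursion and asks for the complexity of the problem.

{\bf Distinguishing hidden models}: Whether two uncontrolled hidden Markov chains have orthogonal output laws is decidable in polynomial time~\cite{CK}, and tests for such chains are constructed in~\cite{KS}. The existence of an adaptive distinguishing test for probabilistic machines is EXPTIME-complete~\cite{ACY}, and so are exact and accurate approximate active diagnosis~\cite{BFHHH,Lef}. In those problems the inputs and the verdict rest on the same observations. A controller that knows more than the observer appears in~\cite{BHL}, for disclosure with certainty, and in~\cite{KT}, which is the closest work to ours. The authors of~\cite{KT} ask for a \emph{memoryless} policy that makes the label processes of two MDPs orthogonal, and place this problem between NP and $\exists\mathbb{R}$. Their controller knows the state and the model, and their labels are noiseless. We drop all of these restrictions.

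{\bf Information structures}: The confusability relation of a channel comes from zero-error information theory~\cite{Shannon}. Our use of what the controller and the detector both know follows the common-information approach~\cite{NMT}. It is classical that two decision makers with incomparable information can make synthesis undecidable~\cite{PR,PnR}. Here one controller plays both roles, on different histories.

\paragraph*{Contributions}
We prove the following results.
\begin{enumerate}
\item For every transitive sensor and any number of models, we give a necessary and sufficient condition for APD to be achievable. Under this condition a deterministic finite-memory policy attains exponentially small error (Theorem~\ref{thm:main}). All noiseless sensors and all sensors with full-support noise are transitive.
\item We give an algorithm that checks the condition and synthesizes a policy (Theorem~\ref{thm:alg}). It runs in polynomial time on a class that contains the binary problem of~\cite{Duan}.
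\item We show that every non-transitive sensor makes the problem undecidable (Theorem~\ref{thm:dichotomy}). Transitivity is therefore the exact boundary.
\item We show that the problem is 2EXPTIME-complete for every transitive sensor with two non-confusable inputs (Theorem~\ref{thm:2exp}), and PSPACE-complete under full observation (Theorem~\ref{thm:pspace}).
\end{enumerate}

\paragraph*{Organization}
Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:transitive} treats transitive sensors, and Section~\ref{sec:general} contains the dichotomy and the complexity results. Two examples follow in Section~\ref{sec:examples}, and open questions in Section~\ref{sec:conclusion}. The longer proofs are in the appendix.

\paragraph*{Notation}
We write $[n]=\{1,\dots,n\}$. The set of finite words over $Y$ is $Y^*$, and $\varepsilon$ is the empty word. For a law $P$ on infinite sequences, $P(w)$ is the probability that the sequence begins with the word $w$. Two laws are orthogonal, written $P\perp Q$, if some event has probability one under $P$ and zero under $Q$. A family of sets is downward closed if it contains all subsets of its members.

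\section{Preliminaries}\label{sec:prelim}

\subsection{MMDPs and sensors}

\begin{defi}[Sensor]
A sensor is a stochastic matrix $O(z\,|\,\ell)$ from a finite set $\Sigma$ of labels to a finite set $Z$ of readings, in which every reading is produced by some label. Two labels $\ell,\ell'$ are confusable if $O(z\,|\,\ell)O(z\,|\,\ell')>0$ for some $z$. The sensor is transitive if confusability is a transitive relation.
\end{defi}

\begin{defi}[Sensed MMDP]
A sensed MMDP with sensor $O$ consists of
\begin{enumerate}
\item $N\geq2$ MDPs $M_i=(S,A,\delta_i,s_{\init})$ with common finite sets of states and actions and a common initial state;
\item a map $o:S\to Y$ to a finite set of observations;
\item a labeling $\lambda:Y\to\Sigma$.
\end{enumerate}
\end{defi}

In model $i$ we have $s_0=s_{\init}$, and $s_{t+1}$ is drawn from $\delta_i(\cdot\,|\,s_t,a_t)$. At each time $t\geq1$ the controller receives $y_t=o(s_t)$. The detector receives a reading $z_t$ drawn, with fresh randomness, from $O(\cdot\,|\,y_t):=O(\cdot\,|\,\lambda(y_t))$. A policy $\pi$ maps each sequence $(a_0,y_1,\dots,a_{t-1},y_t)$ to a distribution for $a_t$. We denote the law of $(z_1,z_2,\dots)$ in model $i$ by $P_i^\pi$. State-dependent action sets are covered by letting an unavailable action act as a fixed available one.

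We speak of \emph{state feedback} when $o$ is the identity, and of \emph{full observation} when $o$, $\lambda$ and $O$ are all identities. The setting of~\cite{Duan} is full observation, once the last action is recorded in the state.

\subsection{Asymptotically perfect detection}

The Bhattacharyya coefficient (BC) of two laws at time $t$ is
\[
B_t(P,Q)=\sum_{w\in Z^t}\sqrt{P(w)Q(w)}.
\]
By the Cauchy--Schwarz inequality, $B_t$ is non-increasing in $t$, and $B_t\leq1$ with equality exactly when $P$ and $Q$ agree on $Z^t$. Moreover, $B_t\to0$ if and only if $P\perp Q$. Indeed, $c_t=\sum_{w\in Z^t}\min\{P(w),Q(w)\}$ satisfies $c_t\leq B_t\leq\sqrt{2c_t}$, and $1-c_t$ converges to the total variation distance.

\begin{defi}[APD]
A policy $\pi$ achieves APD if $P_i^\pi\perp P_j^\pi$ for all $i\neq j$.
\end{defi}

For fixed positive priors, the error of the maximum a posteriori rule is at most a constant times the largest pairwise BC, and at least a constant times its square~\cite[Lemma~5]{Duan}. Thus APD means that this error vanishes.

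\begin{lema}[Deterministic policies suffice]\label{lem:det}
For any sensor, if some policy achieves APD, then so does a deterministic policy, that is, a map $Y^*\to A$.
\end{lema}
\begin{proof}
Let $\pi$ achieve APD, and take disjoint events $F_i$ with $P_i^\pi(F_i)=1$. Draw in advance an independent action for each of the countably many arguments of $\pi$. This gives a random deterministic policy $d$ with $\mathbb{E}[P_i^d(F_i)]=1$. Hence almost every $d$ satisfies $P_i^d(F_i)=1$ for all $i$.
\end{proof}

\subsection{Problem of interest}
For a sensor $O$, the problem $\APD(O)$ takes a sensed MMDP with sensor $O$ and asks whether some policy achieves APD. In algorithmic statements, all probabilities are rational and written in binary.

\section{Detection Through Transitive Sensors}\label{sec:transitive}

In this section the sensor is transitive, so confusability partitions the labels into \emph{classes}. Let $\kappa(y)$ be the class of $\lambda(y)$. The labels that can produce a reading $z$ lie in one class, which we call $\kappa(z)$. We extend $\kappa$ to words letter by letter, and set $O(w\,|\,u)=\prod_tO(w_t\,|\,u_t)$. Two properties will be used.
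\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item\label{p1} If $O(w\,|\,u)>0$, then $\kappa(w)=\kappa(u)$.
\item\label{p2} If $u,u'\in Y^*$ and $\kappa(u)=\kappa(u')$, then some word $w$ satisfies $O(w\,|\,u)O(w\,|\,u')>0$.
\end{enumerate}
By~\ref{p1}, the controller and the detector both know the sequence of classes.

\subsection{Configurations and plans}

A \emph{point} is a pair $x=(s,i)\in S\times[N]$, and $i$ is its model. Put $o(x)=o(s)$ and $\delta((s',i)\,|\,(s,i),a)=\delta_i(s'\,|\,s,a)$, with $\delta=0$ between points of different models. A \emph{support} is a set $K$ of points. After action $a$ and observation $y$ it becomes
\[
K[a,y]=\{x' : o(x')=y,\ \delta(x'\,|\,x,a)>0\text{ for some }x\in K\}.
\]

\begin{defi}[Configurations, entries and opposed pairs]
A configuration $\K$ is a set of nonempty supports. Its entries are the pairs $e=(K,x)$ with $x\in K\in\K$, and the model of $e$ is that of $x$. An opposed pair at $\K$ is a pair $(\mu,\nu)$ of distributions on the entries such that, for some $i\neq j$, $\mu$ is concentrated on model $i$ and $\nu$ on model $j$.
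\end{defi}

A support lists the points that the controller considers possible. A configuration lists the supports that the controller may hold, given the classes seen so far. The initial configuration $\K_{\init}$ has the single support $\{s_{\init}\}\times[N]$.

A \emph{plan} at $\K$ is a map $\sigma:\K\times Y^*\to A$, that is, one deterministic policy per support. Its arguments $(K,u)$ are the \emph{nodes} of a forest ordered by prefixes. The node $(K,u)$ has class word $\kappa(u)$ and support $K^\sigma_u$, where $K^\sigma_\varepsilon=K$ and $K^\sigma_{uy}=K^\sigma_u[\sigma(K,u),y]$. For a class word $v$, let
\[
\Post(\K,\sigma,v)=\{K^\sigma_u : K\in\K,\ \kappa(u)=v\}\setminus\{\emptyset\}.
\]
For an entry $e=(K,x)$, let $P_e^\sigma$ be the law of the readings when the process starts at $x$ and follows $\sigma(K,\cdot)$. We put $P_\mu^\sigma=\sum_e\mu(e)P_e^\sigma$. Given a family $\W$ of configurations, the plan $\sigma$ is \emph{$\W$-safe} if $\Post(\K,\sigma,v)\in\W$ for every $v$.

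\subsection{Informative families}

\begin{defi}[Informative family]\label{def:informative}
A downward closed family $\W$ of configurations is informative if, for every $\K\in\W$,
\begin{enumerate}[label=(\alph*)]
\item there is a $\W$-safe plan at $\K$;
\item\label{itm:sep} for every opposed pair $(\mu,\nu)$ at $\K$, some $\W$-safe plan $\sigma$ satisfies $P_\mu^\sigma\neq P_\nu^\sigma$.
\end{enumerate}
\end{defi}

Condition~\ref{itm:sep} asks only that two laws differ, and the plan may depend on the pair. The next theorem shows that this is enough for one policy to make all the laws orthogonal.

\begin{thom}[Necessary and sufficient condition for APD]\label{thm:main}
For a sensed MMDP with a transitive sensor, the following statements are equivalent:
\begin{enumerate}[label=(\roman*)]
\item some policy achieves APD;
\item $\K_{\init}$ belongs to an informative family;
\item there are a deterministic finite-memory policy $\pi$ and an integer $T\geq1$ such that, for all $t$ and all $i\neq j$,
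\[
B_t(P_i^\pi,P_j^\pi)\leq2^{-\lfloor t/T\rfloor}.
\]
\end{enumerate}
\end{thom}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The policy is assembled from short experiments. A \emph{test suite} for $\W$ consists of integers $n,r\geq1$ and $\W$-safe plans $\sigma_{\K,1},\dots,\sigma_{\K,r}$ at each $\K\in\W$, such that every opposed pair at $\K$ satisfies
\begin{equation}\label{eq:suite}
\min_{k\in[r]}B_n\big(P_\mu^{\sigma_{\K,k}},P_\nu^{\sigma_{\K,k}}\big)<1.
\end{equation}
A \emph{schedule} is a sequence $\bm{k}=(k_1,k_2,\dots)$ in $[r]$. It defines a plan $\sigma^{\bm k}$ at every member of $\W$, which works in blocks of $n$ steps. At the start of block $m$ the controller holds a configuration $\K_m\in\W$ and a support $K_m\in\K_m$. With $\sigma=\sigma_{\K_m,k_m}$, it follows $\sigma(K_m,\cdot)$, observes $u\in Y^n$, and sets
\[
K_{m+1}=(K_m)^\sigma_u,\qquad \K_{m+1}=\Post(\K_m,\sigma,\kappa(u)).
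\]
Safety gives $\K_{m+1}\in\W$. Almost surely $K_{m+1}$ contains the current point, so $K_{m+1}\in\K_{m+1}$.

\begin{lema}[Contraction of the BC]\label{lem:contract}
Every test suite admits a nonempty word $k^\circ\in[r]^*$ with the following property. If $k_1\cdots k_m$ contains $q$ disjoint occurrences of $k^\circ$ as a contiguous subword, then
\[
B_{mn}\big(P_\mu^{\sigma^{\bm k}},P_\nu^{\sigma^{\bm k}}\big)\leq2^{-q}
\]
for every opposed pair at every $\K\in\W$.
\end{lema}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{Marked configurations}

Definition~\ref{def:informative} quantifies over infinitely many plans. One cannot restrict it to plans that depend only on the class word and the current support, as Section~\ref{sec:relay} shows. We prove that one further bit of memory is enough.

A \emph{rule} at $\K$ is a map $d:\K\to A$. It is $\W$-safe if, for every class $c$,
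\[
\{K[d(K),y]:K\in\K,\ \kappa(y)=c\}\setminus\{\emptyset\}\in\W.
\]
A downward closed family $\W$ is \emph{viable} if each member has a $\W$-safe rule. Playing such rules forever gives a $\W$-safe plan. Fix a viable $\W$. For a plan $\sigma$ and a word $w\in Z^*$, let $f_{\sigma,w}$ be the vector $e\mapsto P_e^\sigma(w)$, and let
\[
L(\K)=\operatorname{span}\{f_{\sigma,w}:\sigma\text{ is $\W$-safe at }\K,\ w\in Z^*\}.
\]
Condition~\ref{itm:sep} fails at $\K$ exactly when some opposed pair satisfies
\begin{equation}\label{eq:lp}
(\mu-\nu)^\top f=0\quad\text{for all }f\in L(\K).
\end{equation}
Given a spanning set of $L(\K)$, this is one linear feasibility problem for each pair of models, as in the uncontrolled case~\cite{CK}.

\begin{defi}[Marked configurations and moves]
A marked configuration is a pair $g=(\K,K_*)$, where the support $K_*$ may be empty, such that $\bar g:=(\K\cup\{K_*\})\setminus\{\emptyset\}$ lies in $\W$. Its entries are those of $\K$ and the marked entries $(*,x)$ for $x\in K_*$. A move is a triple $m=(d,a_*,y_*)$ of a rule at $\K$, an action and an observation. Its $c$-successor is $g'=(\K',K_*')$, where
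\begin{enumerate}[label=(\roman*)]
\item $\K'$ consists of the nonempty sets $K[d(K),y]$ with $K\in\K$ and $\kappa(y)=c$, and the nonempty sets $K_*[a_*,y]$ with $y\neq y_*$ and $\kappa(y)=c$;
\item $K_*'=K_*[a_*,y_*]$ if $\kappa(y_*)=c$, and $K_*'=\emptyset$ otherwise.
\end{enumerate}
The move is safe if $\bar g'\in\W$ for every class $c$.
\end{defi}

Under this move, an unmarked controller with support $K$ plays $d(K)$. A marked controller plays $a_*$ and keeps the mark only if it observes $y_*$. For an entry $e$ with point $x$, let $a_e$ be the action so prescribed. After a transition to $x'$ with $y=o(x')$, the new entry is
\[
e\cdot x'=\begin{cases}
(K[d(K),y],x')&\text{if }e=(K,x),\\
(*,x')&\text{if }e=(*,x),\ y=y_*,\\
(K_*[a_*,y],x')&\text{if }e=(*,x),\ y\neq y_*.
\end{cases}
\]
For a reading $z$ and a vector $f$ on the entries of the $\kappa(z)$-successor, define
\begin{equation}\label{eq:T}
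(T_{g,m,z}f)(e)=\sum_{x'}\delta(x'\,|\,x,a_e)\,O(z\,|\,o(x'))\,f(e\cdot x').
\end{equation}
The sum runs over the terms with a nonzero coefficient, and these are well defined by~\ref{p1}.

A \emph{path} from $g_0$ is a sequence $(m_1,z_1,\dots,m_t,z_t)$, $t\geq0$, in which $m_\tau$ is a safe move at $g_{\tau-1}$ and $g_\tau$ is its $\kappa(z_\tau)$-successor. The vector of the path is $T_{g_0,m_1,z_1}\cdots T_{g_{t-1},m_t,z_t}\bm1$, where $\bm1$ is the all-ones vector. Let $V(g)$ be the span of the vectors of all paths from $g$. For $K\in\K$, we identify the entries of $(\K\setminus\{K\},K)$ with those of $\K$.

\begin{lema}[One mark suffices]\label{lem:mark}
Let $\W$ be viable and let $\K\in\W$ be nonempty. Then
\[
L(\K)=\sum_{K\in\K}V(\K\setminus\{K\},K).
\]
Moreover, every path from $(\K\setminus\{K\},K)$ with readings $w$ gives an explicit $\W$-safe plan $\sigma$ such that $f_{\sigma,w}$ is the vector of the path.
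\end{lema}
\begin{proof}
See Appendix~\ref{app:mark}.
\end{proof}

\subsection{APD for transitive sensors}

A \emph{universe} is a downward closed family $\U$ that contains $\K_{\init}$ and contains $\Post(\K,\sigma,v)$ whenever it contains $\K$. The family of all configurations is a universe. Algorithm~\ref{alg:apd} prunes a universe until it is informative. Under state feedback, we define the \emph{ambiguity} $\alpha$ as the largest number of states whose labels lie in one class.

\begin{algorithm}[t]
\KwIn{A sensed MMDP with a transitive sensor, and a universe $\U$}
\KwOut{A policy that achieves APD, or ``none''}
$\W\gets\U$\;
\Repeat{$\W$ is unchanged}{
\eIf{some $\K\in\W$ has no $\W$-safe rule}{
delete $\K$ and its supersets from $\W$\;
}{
for each marked configuration $g$, find paths whose vectors form a basis of $V(g)$\label{line:basis}\;
\If{an opposed pair at some $\K\in\W$ satisfies~\eqref{eq:lp}}{
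delete $\K$ and its supersets from $\W$\;
}}}
\lIf{$\K_{\init}\notin\W$}{\Return{``none''}}
form a test suite from the plans of the last paths found\;
let $\bm k$ list all words of $[r]^*$ in order of length\;
\Return{the plan $\sigma^{\bm k}$ at $\K_{\init}$}\;
\caption{APD for transitive sensors}\label{alg:apd}
\end{algorithm}

\begin{thom}[Correctness and running time of Algorithm~\ref{alg:apd}]\label{thm:alg}
Algorithm~\ref{alg:apd} returns a policy that achieves APD if there is one, and ``none'' otherwise. With a suitable universe, its running time is
\begin{enumerate}[label=(\roman*)]
\item doubly exponential in general;
\item $(2|A|)^{\mathcal{O}(\alpha2^N)}$ times a polynomial in the input size under state feedback.
\end{enumerate}
\end{thom}
\begin{proof}
See Appendix~\ref{app:alg}.
\end{proof}

\begin{rek}[Polynomial cases]
Under state feedback, the algorithm takes polynomial time for all fixed $N$ and $\alpha$. The binary problem of~\cite{Duan} is the case $N=2$, $\alpha=1$.
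\end{rek}

\begin{rek}[Two schedules]
The returned policy is described by the test suite and a fixed computable schedule. The finite-memory policy of Theorem~\ref{thm:main} uses the schedule $k^\circ k^\circ\cdots$ instead. The time bounds above do not cover the search for $k^\circ$.
\end{rek}

\section{Detection Through General Sensors}\label{sec:general}

\subsection{Collisions}

The next two theorems rest on instances in which APD is a combinatorial property. A \emph{symbolic instance} consists of MDPs $M_1,\dots,M_N$ and a map $o$ as before, with two further features. First, each observation shows a \emph{symbol} from a finite set that carries a reflexive and symmetric \emph{compatibility} relation. Second, there is a state $\fin$ that is absorbing and is reached almost surely, in every model and under every policy.

Fix a deterministic policy. A \emph{run} of $M_i$ is an infinite state sequence of positive probability in $M_i$. A \emph{collision} is a pair of runs of two different models whose symbols are compatible at every time $t\geq1$.

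\begin{lema}[Simulation by a given sensor]\label{lem:collision}
Let $O$ be a sensor and consider a symbolic instance. Suppose that either
\begin{enumerate}[label=(\roman*)]
\item $O$ is not transitive, or
\item compatibility is equality and $O$ has two non-confusable labels.
\end{enumerate}
Then one can construct in polynomial time a sensed MMDP with sensor $O$ in which APD is achievable if and only if the symbolic instance has a deterministic policy without collisions. The construction preserves $N$ and state feedback.
\end{lema}
\begin{proof}
We first encode the symbols by label words of a common length $l\geq1$, so that two symbols are compatible exactly when their words are confusable in every position. In case (ii), use distinct words over the two labels. In case (i), there are non-confusable labels $\mathtt0,\mathtt1$ that are both confusable with a label $\mathtt?$. As in the addressing scheme of~\cite{GP}, we use $\mathtt?$ as a wildcard. Each incompatible pair of symbols gets its own position, where its two members have $\mathtt0$ and $\mathtt1$ and all other symbols have $\mathtt?$. One further position holds $\mathtt?$ for all symbols.

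Replace each state $s$ by a deterministic chain $(s,1),\dots,(s,l)$. The state $(s,j)$ has observation $(o(s),j)$, and its label is the $j$-th letter of the word for the symbol of $s$. Action $a$ leads from $(s,l)$ to $(s',1)$ with probability $\delta_i(s'\,|\,s,a)$. The initial state is $(s_{\init},l)$. Up to actions that have no effect, the two instances have the same deterministic policies. Fix one.

Given a run $\xi$, the readings have a product law $Q_\xi$. The law of the readings in model $i$ is a countable mixture, with positive weights, of the laws $Q_\xi$ over the runs of $M_i$. If two runs are incompatible at some time, their laws are orthogonal. So a policy without collisions achieves APD.

Conversely, let $\xi,\xi'$ be a collision between models $i$ and $j$. Choose the end of a chain by which both runs are in $\fin$. Up to that time, some word of readings is possible for both runs. After that time, their readings have the same law. The laws of models $i$ and $j$ therefore dominate a common nonzero measure and are not orthogonal. Lemma~\ref{lem:det} completes the proof.
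\end{proof}

\subsection{The decidability boundary}

\begin{thom}[Dichotomy]\label{thm:dichotomy}
For every sensor $O$, the problem $\APD(O)$ is decidable if and only if $O$ is transitive. If $O$ is not transitive, the problem is undecidable already for $N=2$ under state feedback.
\end{thom}
\begin{proof}
See Appendix~\ref{app:dichotomy}.
\end{proof}

\begin{rek}[Bounded noise and feedback]
Consider a sensor that reports a position in $\{0,1,2,3\}$ with an error drawn uniformly from $\{-1,0,1\}$. Position $1$ is confusable with both $0$ and $3$, which are not confusable with each other. Hence APD through this sensor is undecidable. If the readings of any sensor are fed back to the controller, they can be made part of the state and of the observation. The sensor then becomes the identity, and Theorem~\ref{thm:alg} applies.
\end{rek}

\subsection{Complexity of the decidable cases}

\begin{thom}[Complexity for transitive sensors]\label{thm:2exp}
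If $O$ is transitive and has at least two classes, then $\APD(O)$ is 2EXPTIME-complete. Hardness holds under state feedback with $N$ part of the input. It also holds for $N=2$ without state feedback.
\end{thom}
\begin{proof}
See Appendix~\ref{app:2exp}.
\end{proof}

Under full observation, Theorem~\ref{thm:main} reduces to a graph condition. This settles the complexity question in the conclusion of~\cite{Duan}.

\begin{thom}[Complexity under full observation]\label{thm:pspace}
Under full observation, and with $N$ part of the input, deciding whether APD is achievable is PSPACE-complete. It can be done in time $2^N$ times a polynomial in the input size.
\end{thom}
\begin{proof}
See Appendix~\ref{app:pspace}.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Relaying a private observation}\label{sec:relay}
Consider two models under state feedback that repeat a cycle of four steps. The initial state leads to a state \textsf{heads} with probability $1/3$ in $M_1$ and $2/3$ in $M_2$, and otherwise to \textsf{tails}. Both lead to a state \textsf{choose}, the only one with a choice of actions. There the controller selects the next state, \textsf{on} or \textsf{off}, and the process then returns to the initial state. The state \textsf{on} has label $1$ and all others have label $0$. The sensor flips the label with probability $\eta<1/2$.

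The two models have the same possible transitions, so the support of the controller is determined by the state. If the choice depends only on the current support and the class word, possibly at random, then the labels have the same law in both models and the BC stays equal to one. Now let $\pi$ select \textsf{on} exactly after \textsf{heads}. One reading per cycle is then Bernoulli with parameter $(1+\eta)/3$ in $M_1$ and $(2-\eta)/3$ in $M_2$. Hence
\[
B_{4m}(P_1^\pi,P_2^\pi)=\Big(\tfrac23\sqrt{(1+\eta)(2-\eta)}\Big)^m\longrightarrow0.
\]
The policy $\pi$ and the uniformly random policy use the same state-action pairs infinitely often, but only $\pi$ achieves APD.

\subsection{Three fully observed models}\label{sec:three}
Take two states $s=s_{\init}$ and $s'$, and a single action. In $M_1$ and $M_2$ the process stays at $s$. In $M_3$ it moves from $s$ to $s'$ with probability $1/2$. APD is impossible, because $M_1$ and $M_2$ generate the same history.

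Algorithm~2 in the December 2021 version of~\cite{Duan} nevertheless accepts this instance. Its transition system has a loop at $s$ and an edge from $s$ to the successful terminal state, which is thus reached with probability one. The difficulty is that this edge exists only in $M_3$. The condition in Appendix~\ref{app:pspace} asks for progress for each pair of models separately and rejects the instance. The example does not concern the binary results of~\cite{Duan}.

\section{Conclusion}\label{sec:conclusion}
APD through a sensor is decidable exactly when the sensor is transitive. In that case it is characterized by informative families, and whenever it is achievable, it is achievable with finite memory and exponentially small error.

Two questions remain. For sensors with a single class, such as those with full-support noise, we have no lower bound that matches Theorem~\ref{thm:alg}. We have also not determined how large the constant $T$ of Theorem~\ref{thm:main} must be.

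\appendix

\subsection{Proofs of Lemma~\ref{lem:contract} and Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Write $P_\mu^{\bm k}$ for $P_\mu^{\sigma^{\bm k}}$ and $b_t^{\bm k}(\mu,\nu)$ for $B_t(P_\mu^{\bm k},P_\nu^{\bm k})$. The family $\W$ is finite, and the opposed pairs at each configuration form a compact set. By~\eqref{eq:suite} and continuity, there is $\rho\in(0,1)$ such that
\begin{equation}\label{eq:avg}
\frac1r\sum_{k=1}^rB_n\big(P_\mu^{\sigma_{\K,k}},P_\nu^{\sigma_{\K,k}}\big)\leq\rho
\end{equation}
for all $\K\in\W$ and all opposed pairs at $\K$.

Let $w\in Z^{mn}$ have positive probability under both $P_\mu^{\bm k}$ and $P_\nu^{\bm k}$. By~\ref{p1}, the configuration $\K_{m+1}$ is determined by $w$ and $k_1,\dots,k_m$. Let $\mu_w$ and $\nu_w$ be the two conditional laws, given $w$, of the entry formed by $K_{m+1}$ and the current point. They are an opposed pair at $\K_{m+1}$ and do not depend on $\bm k'=(k_{m+1},k_{m+2},\dots)$. Given $w$ and the entry $e$, the later readings have law $P_e^{\bm k'}$. Therefore
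\begin{equation}\label{eq:chain}
b^{\bm k}_{mn+t}(\mu,\nu)=\sum_{w}\sqrt{P_\mu^{\bm k}(w)P_\nu^{\bm k}(w)}\;b_t^{\bm k'}(\mu_w,\nu_w).
\end{equation}
Take $t=n$, average over $k_{m+1}$ and apply~\eqref{eq:avg}. By induction, the average of $b_{mn}^{\bm k}(\mu,\nu)$ over $k_1\cdots k_m\in[r]^m$ is at most $\rho^m$.

Let $D$ be the number of triples $(\K,e,e')$ in which $\K\in\W$ and $e,e'$ are entries of $\K$ of different models. Choose $m_0\geq1$ with $D\rho^{m_0}\leq1/2$. Identify entries with point masses. By averaging, there is $k^\circ\in[r]^{m_0}$ such that every schedule beginning with $k^\circ$ satisfies
\[
\sum_{(\K,e,e')}b^{\bm k}_{m_0n}(e,e')\leq\tfrac12.
\]
Since the square root is subadditive, every opposed pair then satisfies
\[
b^{\bm k}_{m_0n}(\mu,\nu)\leq\sum_{e,e'}\sqrt{\mu(e)\nu(e')}\;b^{\bm k}_{m_0n}(e,e')\leq\tfrac12.
\]
By~\eqref{eq:chain}, the BC is at least halved during each occurrence of $k^\circ$ in a schedule. It does not increase between occurrences.
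\end{proof}

Call a plan \emph{winning} if $P_e^\sigma\perp P_{e'}^\sigma$ for all entries $e,e'$ of different models. Call a configuration winning if it has a winning plan.

\begin{lema}[Winning configurations]\label{lem:winning}
If $\sigma$ is a winning plan at $\K$, then every $\Post(\K,\sigma,v)$ is winning. Consequently, the winning members of any universe form an informative family.
\end{lema}
\begin{proof}
Let $\K'=\Post(\K,\sigma,v)$. For each $K'\in\K'$, select a node $(K,u)$ with $\kappa(u)=v$ and $K_u^\sigma=K'$, and put $\sigma'(K',u')=\sigma(K,uu')$. We show that $\sigma'$ is winning.

Let $e_j'=(K_j',x_j')$, $j=1,2$, be entries of $\K'$ of different models, with selected nodes $(K_j,u_j)$. By the definition of supports, there is $x_j\in K_j$ from which $\sigma(K_j,\cdot)$ produces the observations $u_j$ and arrives at $x_j'$ with positive probability. The entries $e_j=(K_j,x_j)$ also have different models. By~\ref{p2}, one word $w$ of readings is possible for both $u_1$ and $u_2$. Hence there are $c_1,c_2>0$ such that, for every event $F$,
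\[
P_{e_j}^\sigma(wF)\geq c_jP_{e_j'}^{\sigma'}(F),\qquad j=1,2,
\]
where $wF=\{w\omega:\omega\in F\}$. Take an event $G$ with $P_{e_1}^\sigma(G)=0$ and $P_{e_2}^\sigma(G)=1$, and let $F=\{\omega:w\omega\in G\}$. Then $F$ is null for $P_{e_1'}^{\sigma'}$, and its complement is null for $P_{e_2'}^{\sigma'}$. So $\sigma'$ is winning.

The winning members of a universe form a downward closed family, and by the first claim every winning plan at a member is safe for this family. Under a winning plan, every opposed pair satisfies $P_\mu^\sigma\perp P_\nu^\sigma$, and in particular $P_\mu^\sigma\neq P_\nu^\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If (i) holds, then $\K_{\init}$ is winning by Lemma~\ref{lem:det}, and Lemma~\ref{lem:winning} gives (ii).

Suppose that $\W$ is informative. For each opposed pair at $\K\in\W$, there are a safe plan $\sigma$ and a word $w$ with $P_\mu^\sigma(w)\neq P_\nu^\sigma(w)$. For fixed $\sigma$ and $w$ this is an open condition on $(\mu,\nu)$. By compactness, finitely many choices of $(\sigma,w)$ cover all opposed pairs at all members of $\W$. Let $n\geq1$ bound the lengths of these words, and pad the lists with safe plans to a common length $r\geq1$. The result is a test suite.

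Apply Lemma~\ref{lem:contract} to the schedule $k^\circ k^\circ\cdots$, and let $T=n|k^\circ|$. At every member of $\W$, the BC of every opposed pair at time $t$ is at most $2^{-\lfloor t/T\rfloor}$. The controller stores only the time modulo $T$, the pair $(\K_m,K_m)$, and the observations of the current block. At $\K_{\init}$ this shows that (ii) implies (iii). Finally, (iii) implies (i).
\end{proof}

The proof also shows that every member of an informative family is winning.

\subsection{Proof of Lemma~\ref{lem:mark}}\label{app:mark}

\subsubsection{From paths to plans}
Take a path $(m_1,z_1,\dots,m_t,z_t)$ from $(\K\setminus\{K\},K)$. The controller starts marked exactly when its support is $K$. It plays the moves $m_1,m_2,\dots$, updating its support and its mark, for as long as the observed classes are $\kappa(z_1),\kappa(z_2),\dots$. After the first step with a different class, or after step $t$, it drops the mark and plays safe rules forever. Call this plan $\sigma$.

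By induction on $\tau\leq t$, the configuration $\Post(\K,\sigma,\kappa(z_1\cdots z_{\tau-1})c)$ equals $\bar g'$, where $g'$ is the $c$-successor of $g_{\tau-1}$ under $m_\tau$. It lies in $\W$ because the move is safe. Hence safe rules are available when they are needed, and $\sigma$ is $\W$-safe. Conditioning on one transition at a time, as in~\eqref{eq:T}, shows that $f_{\sigma,z_1\cdots z_t}$ is the vector of the path. This proves the second claim and the inclusion $\supseteq$.

\subsubsection{From plans to paths}
Fix a $\W$-safe plan $\sigma$ and a word $w=z_1\cdots z_t$. We pass from a default plan to $\sigma$ one node at a time, as in the performance difference lemma~\cite{KL}. The defaults are chosen so that every intermediate plan is safe.

For $K'\in\Post(\K,\sigma,v)$, let $\Gamma(v,K')$ be the nonempty set of actions that $\sigma$ takes at nodes with class word $v$ and support $K'$. Fix a default $d_v(K')\in\Gamma(v,K')$. Let $D$ be a set of nodes that contains the ancestors of its members. Define the plan $\sigma_D$ to agree with $\sigma$ on $D$. At any other node, it plays $d_v(K')$, where $v$ is the class word and $K'$ is the support under $\sigma_D$. If that support is empty, it plays a fixed action.

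We claim that whenever a node with class word $v$ has a nonempty support $K'$ under $\sigma_D$, we have $K'\in\Post(\K,\sigma,v)$ and the action lies in $\Gamma(v,K')$. The first assertion is clear at the roots. At any node, the first assertion implies the second, because a node of $D$ has the same support under $\sigma_D$ as under $\sigma$. Both assertions at a node imply the first at its children, because $\sigma$ takes the same action at some node with the same class word and support. This proves the claim. Thus $\sigma_D$ is well defined, and it is $\W$-safe because $\W$ is downward closed. Write $f_D=f_{\sigma_D,w}$.

List the nodes of depth less than $t$ in order of non-decreasing depth, and let $D_j$ consist of the first $j$ of them. Let $\xi$ be the $j$-th node and $R$ the set of its proper ancestors. Then
\begin{equation}\label{eq:telescope}
f_{D_j}-f_{D_{j-1}}=f_{R\cup\{\xi\}}-f_R.
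\end{equation}
To see this, note that the two plans on either side differ only at $\xi$ and its descendants. Each side is therefore, entry by entry, the change in the probability of passing through $\xi$ and producing $w$. This probability depends only on the actions at $\xi$, its ancestors and its descendants. On these nodes $\sigma_{D_j}$ agrees with $\sigma_{R\cup\{\xi\}}$, and $\sigma_{D_{j-1}}$ agrees with $\sigma_R$, because $D_j$ contains no proper descendant of $\xi$.

Summing~\eqref{eq:telescope} over $j$ expresses $f_{\sigma,w}$ as a linear combination of vectors $f_R$ in which $R$, possibly empty, lies along a single branch $(K,y_1y_2\cdots y_t)$. For such an $R$, start from $(\K\setminus\{K\},K)$ and use the moves
\[
m_\tau=\big(d_{\kappa(z_1\cdots z_{\tau-1})},\ \sigma_R(K,y_1\cdots y_{\tau-1}),\ y_\tau\big),
\]
with each default restricted to the current unmarked supports. The mark follows the branch, and $\sigma_R$ plays the defaults at all nodes off the branch. So the $c$-successor $g'$ at step $\tau$ satisfies
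\[
\bar g'=\Post(\K,\sigma_R,\kappa(z_1\cdots z_{\tau-1})c)\in\W.
\]
The moves are thus safe, and $(m_1,z_1,\dots,m_t,z_t)$ is a path with vector $f_R$. This proves the inclusion $\subseteq$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

\subsubsection{Correctness}
Let $\W^\circ$ be the family of winning members of $\U$. It is informative by Lemma~\ref{lem:winning}. Suppose that $\W^\circ\subseteq\W$, and let $\K\in\W^\circ$. A $\W^\circ$-safe plan is $\W$-safe, and its first actions form a $\W$-safe rule. Hence $\K$ triggers neither deletion. Since $\W^\circ$ is downward closed, $\K$ is not deleted as a superset either. So $\W^\circ\subseteq\W$ throughout, and by Lemma~\ref{lem:det} the answer ``none'' is correct.

The deletions keep $\W$ downward closed. On exit, $\W$ is viable and no opposed pair satisfies~\eqref{eq:lp}. By Lemma~\ref{lem:mark}, every opposed pair at $\K$ has $P_\mu^\sigma(w)\neq P_\nu^\sigma(w)$ for the plan $\sigma$ and the readings $w$ of a stored path from some $(\K\setminus\{K\},K)$. These plans, padded with safe plans, form a test suite, with any $n\geq1$ that bounds the path lengths. The schedule contains infinitely many disjoint occurrences of every word. By Lemma~\ref{lem:contract}, the returned policy achieves APD.

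\subsubsection{Running time}
Let $h$ be the largest number of supports in a member of $\U$, so that $h\leq|\U|$. There are at most $(2h+1)|\U|$ marked configurations. Each has at most $(h+1)N|S|$ entries and at most $|A|^{h+1}|Y|$ moves.

Line~\ref{line:basis} uses the saturation method of~\cite{Tzeng}. First store $\bm1$ at each $g$. Whenever $m$ is safe at $g$, a vector $f$ is stored at the $\kappa(z)$-successor, and $T_{g,m,z}f$ lies outside the span stored at $g$, store this vector at $g$ together with its path. On termination the stored spans are closed under all the maps~\eqref{eq:T} of safe moves, so they equal the spaces $V(g)$. The number of stored vectors is at most the total number of entries. The same bound holds for the length of a stored path, so the vectors have bit length polynomial in that number and the input size.

Condition~\eqref{eq:lp} is tested by linear programming, and there are at most $|\U|+1$ rounds. The total time is therefore polynomial in the input size, $|\U|$ and $|A|^h$.

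For (i), take all configurations, so that $h\leq2^{N|S|}$ and $|\U|=2^h$. For (ii), take the configurations whose supports have the form $\{s\}\times I$, with all the states $s$ labeled in one class. They form a universe with $h\leq\alpha2^N$ and $|\U|\leq|S|2^h$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:dichotomy}}\label{app:dichotomy}

Transitive sensors are covered by Theorem~\ref{thm:alg}. For the others we use Berger's theorem~\cite{Berger}: it is undecidable whether a given finite set of unit squares with colored edges tiles the plane, by translated copies, with matching colors on adjacent edges. Call a correctly tiled $2\times2$ array $Q$, indexed by $\{0,1\}^2$, a \emph{patch}. We may assume that a patch exists. By Lemma~\ref{lem:collision}(i), it suffices to construct a symbolic instance with two models and state feedback that has a collision-free deterministic policy exactly when the plane can be tiled.

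\subsubsection{Symbols}
The symbols are \textsf{blank}, \textsf{mark}, \textsf{window}, the triples $(Q,\bar p,\bar q)$ for patches $Q$, and the triples $(\theta,\bar p',\bar q')$ for tiles $\theta$. Bars denote residues modulo two. Apart from equal symbols, exactly the following pairs are compatible:
\begin{enumerate}
\item \textsf{window} with \textsf{blank} and with \textsf{mark};
\item each patch triple with \textsf{blank};
\item $(Q,\bar p,\bar q)$ with $(\theta,\bar p',\bar q')$ when $Q(\bar p'-\bar p,\bar q'-\bar q)\neq\theta$, the differences being taken modulo two.
\end{enumerate}

\subsubsection{Models}
The two models visit disjoint sets of states, apart from $s_{\init}$ and $\fin$. Every state shows \textsf{blank} unless stated otherwise.

Model $M_1$ draws times $p\geq2$ and $q\geq p+3$. It shows \textsf{window} at times $p$ and $p+1$. The action at time $q-1$ selects a patch $Q$. The model shows $(Q,\bar p,\bar q)$ at times $q$ and $q+1$, and then enters $\fin$.

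Model $M_2$ draws times $p'\geq2$ and $q'\geq p'+2$. It shows \textsf{mark} at time $p'$. The action at time $q'-1$ selects a tile $\theta$. The model shows $(\theta,\bar p',\bar q')$ at time $q'$, and then enters $\fin$.

In each model the two times are generated by two waiting loops, each left on the toss of a fair coin. The state holds only the phase, the parities and the selected object, and all other actions have no effect. So the models are finite, they reach $\fin$ almost surely, and every admissible pair of times has positive probability. A deterministic policy amounts to an arbitrary choice of patches $Q_{p,q}$ and tiles $\theta_{p',q'}$ for the admissible pairs.

\subsubsection{Collisions}
Compare the run $(p,q)$ of $M_1$ with the run $(p',q')$ of $M_2$. The symbol \textsf{blank} is compatible with everything that $M_1$ shows, so only the times $p'$ and $q'$ matter. The runs are compatible at time $p'$ exactly when $p'\in\{p,p+1\}$. Given this, they are compatible at time $q'$ exactly when $q'\in\{q,q+1\}$ and $Q_{p,q}(p'-p,q'-q)\neq\theta_{p',q'}$. All four of these pairs $(p',q')$ are admissible for $M_2$. Hence the policy has no collision if and only if
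\begin{equation}\label{eq:tiling}
\theta_{p+i,\,q+j}=Q_{p,q}(i,j)
\end{equation}
for all $p\geq2$, $q\geq p+3$ and $i,j\in\{0,1\}$.

A tiling of the plane gives a solution of~\eqref{eq:tiling}. Conversely, a solution correctly tiles the square $\{2,\dots,n\}\times\{n+3,\dots,2n+1\}$ for every $n\geq3$. By K\H{o}nig's lemma, the plane can then be tiled.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:2exp}}\label{app:2exp}

Membership follows from Theorem~\ref{thm:alg}. For hardness we use a tiling game in the style of~\cite{Chlebus}, together with the device from~\cite{BGIZ} of making an agent repeat a random address.

\subsubsection{A row game}
An instance consists of $n$ in unary, a finite set $\Theta$ of types, relations $H,V_0,V_1\subseteq\Theta^2$, and an initial row. A row assigns a type to each position modulo $2^n$. The initial row has one given type at position $0$ and another at all other positions. A \emph{strategy} is a family of rows $r_v$, $v\in\{0,1\}^*$, such that $r_\varepsilon$ is the initial row and $(r_v(p),r_{vc}(p))\in V_c$ for all $v$, $p$ and $c\in\{0,1\}$. It \emph{wins} if $(r_v(p),r_v(p+1))\in H$ for all $v$ and $p$.

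The existence of a winning strategy is 2EXPTIME-hard. Indeed, every language in 2EXPTIME is accepted by an alternating machine in exponential space~\cite{CKS}. Build the input into the finite control. We may assume that the machine halts on all branches, moves its head at every step, and has two options at each universal step. Run it on a blank cyclic tape of sufficient length $2^n$. Let accepting states move right forever, and give rejecting states no move.

A type records a tape letter and, if the head is present, the control state. For each of the two borders of the cell, it also records whether the head has just crossed it, in which direction and in which state. The relation $H$ says that neighbors have the same record for their common border. The relation $V_c$ allows two kinds of update.
\begin{enumerate}
\item A cell with the head performs a legal step, which must be option $c$ in a universal state. It gives up the head and records only the outgoing crossing.
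\item Any other cell keeps its letter and records at most one crossing, which must be incoming. It takes the head, in the recorded state, exactly when it records a crossing.
\end{enumerate}
Successive rows that respect $V_c$ and $H$ are successive configurations of the machine. So a winning strategy exists exactly when the machine accepts.

Finally, add a type $\bot$ that is a $V_0$- and $V_1$-successor of every type and occurs in no pair of $H$. This does not change the answer, and it ensures that the choices below are always available.

\subsubsection{The symbolic instance}
Compatibility is equality, and the controller sees the state. There are two \emph{main} models, indexed by $\eta\in\{0,1\}$, and $4n$ \emph{auditors}, indexed by $(k,b,\eta)\in[n]\times\{0,1\}^2$. All states show \textsf{blank} unless stated otherwise. There are four stages.
\begin{enumerate}
\item The bits $p_1,\dots,p_n$ of a position $p$ are drawn one at a time, least significant first. They are fair, except that auditor $(k,b,\eta)$ always draws $p_k=b$. Each bit stays in the state for one step. The state remembers whether all bits were zero, and then stores the type $r_\varepsilon(p)$.
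\item One of $0$, $1$ and \textsf{stop} is drawn uniformly and shown. After $c\in\{0,1\}$, the controller replaces the stored type by a $V_c$-successor, and this stage repeats.
\item After \textsf{stop}, the state records a bit $\zeta$. It equals $\eta$ in main model $\eta$ and is fair in every auditor. The controller then enters the bits $\tilde p_1,\dots,\tilde p_n$ of a position $\tilde p$, and the bits of $\tilde p-\zeta$ modulo $2^n$ are shown. This needs one borrow bit in the state. Auditor $(k,b,\eta)$ jumps to $\fin$ if the controller enters $\tilde p_k\neq b$.
\item A main model shows a uniformly chosen pair $(\theta_0,\theta_1)\notin H$ in which $\theta_\zeta$ is the stored type. An auditor shows its own index. The process then enters $\fin$.
\end{enumerate}
The instance has polynomial size and reaches $\fin$ almost surely.

Suppose that a strategy wins. Let the controller store $r_v(p)$ after the round bits $v$, and enter $\tilde p=p$. Then no auditor jumps. Every run of an auditor shows a symbol that no other model shows, so it is in no collision. In a collision of the main models, both runs would show the same $v$, the same position $p$ and the same pair outside $H$. This pair would be $(r_v(p),r_v(p+1))$, which is impossible.

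Conversely, take a deterministic policy without collisions. Suppose that it enters $\tilde p_k\neq p_k$ on a run of a main model. The history up to that action has positive probability in both auditors $(k,p_k,0)$ and $(k,p_k,1)$. Both then jump to $\fin$, which is a collision. So $\tilde p=p$ on all runs of the main models. The first two stages are identical in the two main models, so the policy defines a single strategy $r_v(p)$. If $(r_v(p),r_v(p+1))\notin H$, then main model $0$ at position $p$ and main model $1$ at position $p+1$ have runs with the same symbols. Hence the strategy wins. Lemma~\ref{lem:collision}(ii) now gives hardness under state feedback.

\subsubsection{Two models}
Let model $\eta$ begin by choosing uniformly among main model $\eta$ and the auditors $(k,b,\eta)$. It keeps this choice, until $\fin$, in a part of the state that the controller does not observe. The deterministic policies are the same as before. Every collision in the new instance is a collision in the old one. The two kinds of collision used in the converse argument are between different values of $\eta$, so they remain collisions. Both directions therefore carry over.\hfill$\square$

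\subsection{Proof of Theorem~\ref{thm:pspace}}\label{app:pspace}

The recursion over sets of models and the encoding of quantified formulas adapt the approach of~\cite{VJJ} for reachability.

\subsubsection{Upper bound}
Under full observation a class word determines the states. Hence the configurations with at most one support, of the form $\{s\}\times I$, are a universe. Write $\langle s,I\rangle$ for the configuration with that support. Let $W_I$ be the set of states $s$ for which it is winning, with $W_I=S$ when $|I|\leq1$. We must decide whether $s_{\init}\in W_{[N]}$.

Fix $I$ with $|I|\geq2$ and a set $R\subseteq S$. Put $I(s,a,s')=\{i\in I:\delta_i(s'\,|\,s,a)>0\}$. A pair $(s,a)$ with $s\in R$ is \emph{allowed} if every $s'$ satisfies $s'\in R$ when $I(s,a,s')=I$, and $s'\in W_{I(s,a,s')}$ otherwise. Call $R$ \emph{good} if the following holds for every $s\in R$ and all distinct $i,j\in I$. Some walk from $s$, along allowed pairs and transitions possible in all models of $I$, leads to an allowed pair $(\hat s,a)$ such that
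\begin{enumerate}[label=(\alph*)]
\item $\delta_i(\cdot\,|\,\hat s,a)\neq\delta_j(\cdot\,|\,\hat s,a)$, or
\item $i\in I(\hat s,a,s')\neq I$ for some $s'$.
\end{enumerate}
We claim that $W_I$ is the largest good set.

Take $R=W_I$ and a winning plan at $\langle s,I\rangle$. By Lemma~\ref{lem:winning}, it uses only allowed pairs while all models of $I$ remain possible. It gives models $i$ and $j$ different laws, so some history of positive probability in $M_i$ leads to a pair satisfying (a). If an earlier transition of this history excludes a model of $I$, cut the history at the first such transition to obtain (b). Hence $W_I$ is good.

Now let $R$ be good. Consider the family formed by the empty configuration, all $\langle s,I\rangle$ with $s\in R$, and all winning $\langle s,J\rangle$ with $J\subsetneq I$. The members of the last kind satisfy Definition~\ref{def:informative} by Lemma~\ref{lem:winning}. Each state of $R$ has an allowed action. So a safe plan at $\langle s,I\rangle$ is obtained by playing allowed actions until the set of models shrinks, and a winning plan afterwards.

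Given $i$ and $j$, let this plan follow the walk for as long as the states agree with it. It reaches $(\hat s,a)$ with positive probability in both models. In case (a) the two laws differ. If (a) fails, then $J=I(\hat s,a,s')$ in (b) contains both $i$ and $j$, and the winning plan at $\langle s',J\rangle$ makes the laws differ. The family is thus informative. Its members are winning by Appendix~\ref{app:main}, so $R\subseteq W_I$. This proves the claim.

The condition on a state $s$ is monotone in $R$. So the largest good set is found by starting from $S$ and repeatedly deleting states that violate the condition. This takes polynomial time, given membership tests for the sets $W_J$ with $J\subsetneq I$. Answering the tests recursively uses depth at most $N$, and hence polynomial space. Tabulating all the sets $W_I$ gives the time bound.

\subsubsection{Lower bound}
Take a quantified Boolean formula in prenex conjunctive normal form. The process assigns the variables in order, by an action for an existential variable and by a fair coin for a universal one. After each assignment it visits a state that names the chosen literal. After the last variable it enters a common absorbing state. Each clause $C$ has two models, $(C,0)$ and $(C,1)$. From the state of any literal of $C$, each of these two models moves instead to an absorbing state of its own.

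If the formula is true, a winning existential strategy sends every model to its own absorbing state almost surely, and APD is achieved. If the formula is false, then for every deterministic policy some sequence of coin tosses leaves a clause $C$ unsatisfied. The resulting infinite history has positive probability in both $(C,0)$ and $(C,1)$. By Lemma~\ref{lem:det}, APD is not achievable.\hfill$\square$

\end{document}
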